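\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}
\title{The null law of the Jammalamadaka--Jim\'enez-Gamero--Meintanis statistic in circular regression, without identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halaj, Klar, Milo\v sevi\'c and Veljovi\'c obtained a limit theorem for a characteristic function test of wrapped Cauchy errors in circular-circular regression. They assumed fixed parameters, asymptotically linear estimators and a weight with a finite second moment. For maximum likelihood residuals, we find the limit law explicitly and show that it applies uniformly over all designs and regression parameters. This remains true when the concentration $\delta$ is so small that the regression cannot be estimated. Under the original condition on the weight, the approximation is valid if and only if $n(1-\delta)\to\infty$, and for fixed $\delta>0$ its worst-case error is $n^{-1/2}$ up to logarithms. For regular designs, summability of the weight is necessary and sufficient. We also justify the parametric bootstrap, and show that the Kuiper and Watson statistics of the residuals are asymptotically distribution-free.
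\end{abstract}

\section{Introduction}

Wind directions at two stations and peak times of a gene in two tissues are examples of data in which one angle is used to predict another. Methods for such data are surveyed in \cite{PG}. We work with the model of Kato, Shimizu and Shieh \cite{KSS}.

Let $\Omega=\{z\in\mathbb C:|z|=1\}$ and
\[
P(z,a)=\frac{1-|a|^2}{|z-a|^2},\qquad z\in\Omega,\ |a|<1.
\]
For $0\le\delta<1$, the wrapped Cauchy law $WC(\delta)$ has density $P(\cdot,\delta)$ with respect to the uniform law on $\Omega$. Given covariates $x_1,\dots,x_n\in\Omega$, the model is
\begin{equation}\label{model}
Y_j=m_j\eps_j,\qquad m_j=\beta_0\frac{x_j+\beta_1}{1+\overline{\beta_1}x_j},\qquad \beta_0\in\Omega,\ |\beta_1|\neq1,
\end{equation}
with i.i.d.\ errors, and the hypothesis to be tested is
\[
H_0:\ \eps_j\sim WC(\delta)\ \text{ for some }\delta\in[0,1).
\]

Jammalamadaka, Jim\'enez-Gamero and Meintanis \cite{JJM} test the fit of an i.i.d.\ circular sample by a weighted distance between empirical and fitted trigonometric moments. Halaj, Klar, Milo\v sevi\'c and Veljovi\'c \cite{HKMV} apply this distance, denoted by $T_n$, to the residuals of \eqref{model}. Their Theorem~1 states that, for fixed parameters with $\delta>0$, $T_n$ converges in law to the squared norm of a Gaussian sequence. It assumes linear expansions of the estimators (their Assumptions A and B) and a finite second moment of the weight (their Assumption C). The covariance is expressed through projections of certain V-statistics. No rate is given, and the bootstrap used for calibration is not analysed.

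Our goal is to determine how far this limit law extends for the maximum likelihood estimator (MLE), which is the estimator used in \cite{HKMV}. It turns out that nothing has to be assumed about the design or about $(\beta_0,\beta_1)$. Even consistency of the fitted regression is unnecessary. It fails for $\delta=O(n^{-1/2})$, and the approximation still holds there.

Two earlier results explain the form of the limit. Pierce and Kopecky \cite{PK} showed that, in regular regression models with an intercept, the residuals behave asymptotically like those of a location-scale sample. For i.i.d.\ spherical Cauchy samples, Bol\'on and Paindaveine \cite{BP} standardize the data by a M\"obius map and show that estimation removes exactly the first harmonic; see \cite{McC} for the underlying geometry. We use the same standardization. To pass to arbitrary designs and unidentified regressions, we couple the MLE with the maximizer of a Gaussian process that is independent of all higher harmonics. General approximations of M-estimators by Gaussian maximizers are developed in \cite{IO}.

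Section \ref{sec:stat} defines the statistic and expresses it through standardized residuals. Section \ref{sec:asy} contains the main theorem. Section \ref{sec:cal} treats critical values and the Kuiper and Watson tests. Assumptions and proofs are collected in the appendices.

\section{Test statistic}\label{sec:stat}

Let $\M$ be the closure in $\Omega^n$ of the set of vectors $(m_1,\dots,m_n)$ of the form \eqref{model}. The true vector $m$ may be any element of $\M$. An MLE is a measurable maximizer $(\wh m,\wh\delta)$ of
\[
\sum_{j=1}^n\log P(Y_j/m'_j,d),\qquad (m',d)\in\M\times[0,1).
\]
It is defined arbitrarily when no maximizer exists. A maximizer over the original parameter space is also a maximizer in this sense. With residuals $\wh\eps_j=Y_j/\wh m_j$ and a weight $\omega\ge0$, the statistic is
\[
T_n=\sum_{t\ge1}|G_n(t)|^2\omega(t),\qquad G_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\big(\wh\eps_j^{\,t}-\wh\delta^{\,t}\big).
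\]
The term $t=0$, included in \cite{HKMV}, is zero.

Put $M_d(u)=(u+d)/(1+du)$ for $-1<d<1$. Under $H_0$ the variables $U_j=M_{-\delta}(\eps_j)$ are uniform on $\Omega$, and
\begin{equation}\label{inv}
\frac{P(M_d(u),M_d(b))}{P(M_d(u),d)}=P(u,b).
\end{equation}
Define the standardized residuals $\wh V_j=M_{-\wh\delta}(\wh\eps_j)$ and their harmonics $Z_k=n^{-1/2}\sum_j\wh V_j^k$. Write
\[
M_d(u)^t=\sum_{k\ge0}c_k(t,d)u^k,\qquad \psi_{t,d}(u)=\sum_{k\ge2}c_k(t,d)u^k,
\]
where $c_0(t,d)=d^t$ and $c_1(t,d)=td^{t-1}(1-d^2)$. Then
\begin{equation}\label{exact}
G_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\psi_{t,\wh\delta}(\wh V_j)+c_1(t,\wh\delta)Z_1 .
\end{equation}
The set $\M$ is invariant under rotations. Hence, by \eqref{inv}, at any maximizer of the likelihood the function $b\mapsto\sum_j\log P(\wh V_j,b)$ is largest at $b=0$. Its gradient vanishes there, which means that
\begin{equation}\label{score}
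Z_1=0.
\end{equation}

\section{Asymptotic properties}\label{sec:asy}

Let $l^2_\omega$ be the space of complex sequences with $\|z\|_\omega^2=\sum_{t\ge1}|z_t|^2\omega(t)<\infty$. Let $\xi_2,\xi_3,\dots$ be independent standard complex normal variables, so that $\E|\xi_k|^2=1$ and $\E\xi_k^2=0$. Put
\[
\G_\delta(t)=\sum_{k\ge2}c_k(t,\delta)\xi_k .
\]
By Parseval's identity, $\sum_{k\ge0}c_k(s,\delta)c_k(t,\delta)=\E\eps_1^{s-t}=\delta^{|s-t|}$. The covariance kernel of $\G_\delta$ is therefore, with $0^0=1$,
\begin{equation}\label{kernel}
\K_\delta(s,t)=\delta^{|s-t|}-\delta^{s+t}-st\,\delta^{s+t-2}(1-\delta^2)^2,\qquad s,t\ge1 .
\end{equation}
For summable $\omega$, let $F_\delta$ be the distribution function of $\|\G_\delta\|^2_\omega$. We measure the error of approximation by
\[
\Delta_n(\delta)=\sup\ \sup_{y}\big|\PP(T_n\le y)-F_\delta(y)\big| .
\]
The outer supremum is over all designs $(x_1,\dots,x_n)\in\Omega^n$, all $m\in\M$ and all versions of the MLE.

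\begin{theorem}\label{main}
Let $H_0$ and Assumption 1 of Appendix \ref{app:ass} hold.
\begin{enumerate}
\item[(a)] If $\sum_t\omega(t)\log t<\infty$, then $\sup_{0\le\delta\le\delta_*}\Delta_n(\delta)\to0$ for every $\delta_*<1$.
\item[(b)] For fixed parameters and a regular design (Assumption 2), $T_n\stackrel{\mathcal L}{\longrightarrow}\|\G_\delta\|_\omega^2$ if $\sum_t\omega(t)<\infty$. Otherwise $T_n\to\infty$ in probability.
\item[(c)] If $\sum_tt^2\omega(t)<\infty$ and $\delta\in(0,1)$, there are $c,C>0$, depending on $\delta$ and $\omega$, such that for all large $n$
\[
\frac{c}{\sqrt n}\le\Delta_n(\delta)\le\frac{C\log^2n}{\sqrt n}.
\]
\item[(d)] If $\sum_tt^2\omega(t)<\infty$, then for every sequence $\delta_n\in[0,1)$,
\[
\Delta_n(\delta_n)\to0\quad\text{if and only if}\quad n(1-\delta_n)\to\infty .
\]
\item[(e)] If $\sum_tt^4\omega(t)<\infty$, then for all $n\ge3$ and all $\delta\in[0,1)$,
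\[
\Delta_n(\delta)\le\frac{C_\omega\log^3n}{\sqrt{(1-\delta)(\sqrt n+n\delta)}} .
\]
\end{enumerate}
\end{theorem}

Appendix \ref{app:main} contains the proof. The Poisson weights of \cite{HKMV} satisfy all these moment conditions.

By \eqref{kernel}, the limit involves neither the design nor $(\beta_0,\beta_1)$. It is the law of $\sum_k\lambda_kE_k$, where the $E_k$ are independent standard exponential variables and $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of the matrix $(\sqrt{\omega(s)\omega(t)}\,\K_\delta(s,t))_{s,t\ge1}$. Restricting to $s,t\le N$ lowers $\|\G_\delta\|_\omega^2$ by a variable with mean at most $\sum_{t>N}\omega(t)$. For Poisson weights, $F_\delta$ can thus be computed from a small explicit matrix.

\begin{remark}
Identity \eqref{exact} holds for every estimator. Suppose that $\delta\in(0,1)$ is fixed and $\sum_j|\wh\delta\wh m_j-\delta m_j|^2=O_p(\log n)$, as is the case under Assumptions A and B of \cite{HKMV}. Under the weight condition in (a), Lemma \ref{lem:lin} below gives
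\[
G_n=n^{-1/2}\sum_j\psi_{\cdot,\delta}(U_j)+c_1(\cdot,\wh\delta)Z_1+o_p(1)\quad\text{in }l^2_\omega .
\]
Since $|c_1|\le1$, convergence of the finite-dimensional distributions of $G_n$ then implies convergence of $T_n$. So the second moment in Assumption C can be replaced by a logarithmic moment for these estimators too.
\end{remark}

\begin{remark}
The lower bound in (c) comes from a design for which the MLE is not unique. It does not exclude a faster rate for regular designs. We do not know whether the order $n^{-1/4}$ given by (e) at $\delta=0$ is optimal, or whether the logarithm is needed for the uniform statement (a).
\end{remark}

\section{Critical values and competing tests}\label{sec:cal}

Let $\wh F$ be either $F_{\wh\delta}$ or the distribution function of $T_n$ in the fitted model $(\wh m,\wh\delta)$. The first choice needs no resampling. The second is the parametric bootstrap of \cite{HKMV}, without Monte Carlo error.

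\begin{theorem}\label{boot}
Let $\wh q_\alpha$ be the $(1-\alpha)$-quantile of $\wh F$. Parts (a) and (e) of Theorem \ref{main} remain true when $\Delta_n(\delta)$ is replaced by the supremum of $|\PP(T_n\ge\wh q_\alpha)-\alpha|$ over $\alpha\in(0,1)$, designs, $m\in\M$ and versions of the MLE.
\end{theorem}

In \cite{HKMV}, $T_n$ is compared with Kuiper's statistic $K_n$ and Watson's statistic $W_n$, whose validity for residuals is left open there. Both are computed from the probability integral transforms $\wh u_j=\arg(\wh V_j)/2\pi\in[0,1)$. If $\alpha_n(y)=n^{-1/2}\sum_j(1\{\wh u_j\le y\}-y)$, then $\sqrt nK_n=\sup\alpha_n-\inf\alpha_n$ and $W_n=\int_0^1(\alpha_n-\int_0^1\alpha_n)^2$.

\begin{theorem}\label{KW}
Under $H_0$, along any sequence of designs and parameters with $0\le\delta_n\le1-1/n$,
\[
W_n\stackrel{\mathcal L}{\longrightarrow}W=\sum_{k\ge2}\frac{|\xi_k|^2}{2\pi^2k^2},\qquad
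\sqrt nK_n\stackrel{\mathcal L}{\longrightarrow}\sup B^\circ-\inf B^\circ,
\]
where $B^\circ(y)=\sum_{k\ge2}\Re(\xi_ke^{2\pi iky})/(\pi k)$. Moreover, for $y>0$,
\[
\PP(W>y)=2\sum_{k\ge2}(-1)^k(k^2-1)e^{-2\pi^2k^2y}.
\]
\end{theorem}

Both tests are therefore asymptotically distribution-free. For i.i.d.\ data without covariates, the limit of $W_n$ is contained in \cite[Corollary 5.1]{BP}. Theorems \ref{boot} and \ref{KW} are proved in Appendix \ref{app:rest}.

\appendix
\section{Assumptions}\label{app:ass}

\noindent\textbf{Assumption 1.} The weight $\omega$ is nonnegative, does not depend on $n$, and satisfies $\omega(t)>0$ for some $t\ge2$.

\medskip\noindent
The last requirement keeps $F_0$ from being degenerate. The next assumption is used only in Theorem \ref{main}(b).

\medskip\noindent\textbf{Assumption 2.} The parameters $\delta\in(0,1)$, $\beta_0$ and $\beta_1$ are fixed, and $|\beta_1|\ne1$. The empirical law of $x_1,\dots,x_n$ converges weakly to a law with at least three support points.

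\medskip\noindent
Covariates are treated as fixed. Random covariates independent of the errors are covered by conditioning.

\section{Proof of Theorem \ref{main}}\label{app:main}

We first localize the MLE and linearize \eqref{exact}. We then construct a Gaussian coupling and deduce the theorem from it.

Write $L=\log n$. For $z\in\mathbb C^n$, let $\|z\|$ be the Euclidean norm and $\|z\|_n=\|z\|/\sqrt n$. In Sections \ref{sub:loc} and \ref{sub:coup} we assume that $\delta\le1-1/n$ and that $n$ exceeds an absolute constant. There $\lesssim$ hides absolute constants; afterwards they may also depend on $\omega$. ``With high probability'' means with probability at least $1-Cn^{-2}$.

\subsection{Localization and linearization}\label{sub:loc}

Describe a candidate $m'\in\M$ by $\rho_j=m_j/m_j'$, so that its residuals are $\rho_j\eps_j$. The set $\R$ of these vectors is compact and rotation invariant, and it contains $\one=(1,\dots,1)$. Number the $x_j$ in order of their arguments. Each map in \eqref{model} is a homeomorphism of $\Omega$, so
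\begin{equation}\label{bv}
\sum_{j<n}|\rho_{j+1}-\rho_j|\le4\pi,\qquad\rho\in\R .
\end{equation}
For $\theta=(\rho,d)\in\R\times[0,1)$ put
\[
h_j=d\overline{\rho_j}-\delta,\qquad b_j=M_{-\delta}(d\overline{\rho_j}),\qquad V_j=M_{-d}(\rho_j\eps_j).
\]
By \eqref{inv}, the log-likelihood ratio against the true parameter is $\Lambda(\theta)=\sum_j\log P(U_j,b_j)$. Direct calculation gives
\begin{equation}\label{alg}
V_j=\rho_j\,\frac{1+\delta\overline{b_j}}{1+\delta b_j}\,\frac{U_j-b_j}{1-\overline{b_j}U_j},\qquad
\frac1{1-|b_j|^2}=1+\frac{|h_j|^2}{(1-\delta^2)(1-d^2)} .
\end{equation}
Using also $|d-\delta|\le|h_j|$, we obtain
\begin{equation}\label{elem}
|V_j-\rho_jU_j|\lesssim|b_j|,\qquad \frac{|d-\delta|}{1-d\delta}\le|b_j|,\qquad \delta|\rho_j-1|\le2|h_j|\le4|b_j| .
\end{equation}

Let $d^*=M_\delta(1/2)$ and $\Theta=\R\times[0,d^*]$, equipped with the maximum norm. On $\Theta$, the quantities $1-\delta$, $1-d$ and $1-|b_j|$ are bounded below by a fixed power of $1/n$. This gives the Lipschitz condition in each application of the next lemma.

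\begin{lemma}\label{lem:net}
For $0<\eta<1$, the set $\R$ has an $\eta$-net with at most $(Cn/\eta)^4$ points. Let $t\ge1$, and let $f_j(u;\vartheta)$ be bounded measurable functions of $u$ that are $(nt)^C$-Lipschitz in $\vartheta\in\Theta\times\R$. With probability at least $1-(nt)^{-2}$, for all $\vartheta$,
\[
\Big|\sum_j\{f_j(U_j;\vartheta)-\E f_j(U_j;\vartheta)\}\Big|\lesssim\Big\{\log(nt)\sum_j\|f_j(\cdot;\vartheta)\|_\infty^2\Big\}^{1/2}+\frac1n .
\]
\end{lemma}

\begin{proof}
Compare the real and imaginary parts of each coordinate in \eqref{model} with the points of a grid of mesh $\eta/2$. After multiplication by $|1+\overline{\beta_1}x_j|^2$, the outcomes are the signs of $N\lesssim n/\eta$ polynomials of bounded degree in four real variables. Such polynomials have at most $(CN)^4$ sign patterns, zeros included \cite{War,PR}. One vector for each pattern gives the net.

For the second claim, take a net of $\Theta\times\R$ whose mesh is a sufficiently high fixed power of $1/(nt)$. Apply Hoeffding's inequality at each of its points, take a union bound, and extend by the Lipschitz condition.
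\end{proof}

\begin{lemma}\label{lem:mle}
With high probability the likelihood has a maximizer, and every maximizer lies in $\Theta$ and satisfies
\[
\|b\|^2\le J(\theta):=\sum_j\log\frac1{1-|b_j|^2}\lesssim L .
\]
In particular, $|\wh\delta-\delta|\lesssim(1-\delta)\sqrt{L/n}$ and $\delta\|\wh\rho-\one\|_n\lesssim\sqrt{L/n}$.
\end{lemma}

\begin{proof}
We have $\partial_d\Lambda=2(1-d^2)^{-1}\sum_j\Re V_j$, and $\Re M_{-d}(z)$ is nonincreasing in $d$ for $z\in\Omega$. At $d=d^*$, Poisson's formula gives
\[
\E\Re V_j=\Re M_{-d^*}(\rho_j\delta)\le M_{-d^*}(\delta)=-1/2 .
\]
By Lemma \ref{lem:net}, with high probability $\sum_j\Re V_j<0$ at $d=d^*$ for all $\rho$. Then $\Lambda$ is strictly decreasing in $d\ge d^*$. Its maximum is therefore attained, and only on the compact set $\Theta$.

Next we use the classical Hellinger affinity argument (see, e.g., \cite{WS}). Let $(a)_k$ denote the rising factorial. By Parseval's identity and the inequality $(k+\frac12)^2\le(k+\frac14)(k+1)$,
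\[
\E|1-\overline{b_j}U_j|^{-1}=\sum_{k\ge0}\Big(\frac{(1/2)_k}{k!}\Big)^2|b_j|^{2k}\le\sum_{k\ge0}\frac{(1/4)_k}{k!}|b_j|^{2k}=(1-|b_j|^2)^{-1/4}.
\]
Hence $\E e^{\Lambda/2}\le e^{-J/4}$, and $\PP(\Lambda+J/2\ge y)\le e^{-y/2}$ for each $\theta$. A union bound over a net of polynomial size gives $\sup_\Theta(\Lambda+J/2)\lesssim L$ with high probability. At a maximizer $\Lambda\ge0$, so $J\lesssim L$. The last two claims follow from \eqref{elem}.
\end{proof}

\begin{lemma}\label{lem:lin}
Fix $C_0$. With high probability, the following bounds hold for all $t\ge1$ and all $\theta\in\Theta$ with $\|b\|^2\le C_0L$, with constants depending only on $C_0$:
\begin{align}
\Big|n^{-1/2}\sum_j\psi_{t,d}(V_j)\Big|&\lesssim\sqrt{\log(nt)},\label{crude}\\
\Big|n^{-1/2}\sum_j\{\psi_{t,d}(V_j)-\psi_{t,\delta}(\tau_jU_j)\}\Big|&\lesssim t\sqrt{\log(nt)}\,\big(\sqrt{L/n}+\|\rho-\tau\|_n\big).\label{fine}
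\end{align}
Here $\tau=\one$; if $\delta\le1/4$, then \eqref{fine} holds for all $\tau\in\R$ simultaneously. For $t\ge2$, the same is true with $u^t$ in place of both $\psi_{t,d}(u)$ and $\psi_{t,\delta}(u)$.
\end{lemma}

\begin{proof}
The function $\psi_{t,d}$ is analytic, is bounded by 3 on the closed disc, and vanishes to second order at the origin. By Schwarz's lemma, $|\psi_{t,d}(u)|\le3|u|^2$. By \eqref{alg}, $V_j$ is an analytic function of $U_j$ whose value at the origin has modulus $|b_j|$. The mean value property now gives
\[
|\E\psi_{t,d}(V_j)|\le3|b_j|^2,\qquad\E\psi_{t,\delta}(\tau_jU_j)=0 .
\]
So the means contribute $O(L/\sqrt n)$, uniformly in $t$, and \eqref{crude} follows from Lemma \ref{lem:net}. The same lemma gives \eqref{fine} once we show that
\begin{equation}\label{point}
|\psi_{t,d}(V_j)-\psi_{t,\delta}(\tau_jU_j)|\lesssim t(|b_j|+|\rho_j-\tau_j|).
\end{equation}

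We have $M_d=M_e\circ M_\delta$ with $e=(d-\delta)/(1-d\delta)$. Thus \eqref{elem} yields $\|M_d-M_\delta\|_\infty\lesssim|b_j|$, and so $|c_k(t,d)-c_k(t,\delta)|\lesssim t|b_j|$. It also yields $|V_j-\tau_jU_j|\lesssim|b_j|+|\rho_j-\tau_j|$. This last bound holds for $|M_d(V_j)-M_\delta(\tau_jU_j)|$ as well: for $\tau=\one$ that quantity equals $|\rho_j-1|$, and for $\delta\le1/4$ the map $M_\delta$ is 2-Lipschitz. Since $\psi_{t,d}(u)=M_d(u)^t-c_0-c_1u$ and $|c_1|\le1$, we obtain \eqref{point}.

The exceptional probabilities are summable in $t$. The argument for $u^t$ is the same.
\end{proof}

\subsection{The Gaussian coupling}\label{sub:coup}

\begin{proposition}\label{prop}
On a suitable probability space there are the data, the sequence $(\xi_k)_{k\ge2}$, and a variable $S\ge n^{-1/2}$ independent of that sequence, such that with high probability
\begin{equation}\label{coupling}
|G_n(t)-\G_\delta(t)|\lesssim\min\{t^pS,\sqrt{\log(nt)}\}\qquad\text{for all }t\ge1 .
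\end{equation}
The same bound holds for $|Z_t-\xi_t|$, $t\ge2$. Either of the following can be arranged:
\begin{enumerate}
\item[(i)] $p=1$ and $S=L^2/(\delta\sqrt n)$, provided that $\delta>0$;
\item[(ii)] $p=2$ and $\E S\lesssim L^{9/4}(\sqrt n+n\delta)^{-1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: strong approximation.} We use the Koml\'os--Major--Tusn\'ady theorem \cite{KMT}; see \cite{CL} for a full proof. It provides i.i.d.\ uniform variables $u_j$ on $[0,1]$ and mutually independent Brownian bridges $B_j$ such that, for $z>0$ and absolute constants $c,C$,
\[
\PP\Big(\max_{k\le n}\sup_y\Big|\sum_{j\le k}\big(1\{u_j\le y\}-y-B_j(y)\big)\Big|>(CL+z)L\Big)\le Ce^{-cz}.
\]
Take $U_j=e^{2\pi iu_j}$. For a smooth function $f$ on $\Omega$, let $f'$ be the derivative of $y\mapsto f(e^{2\pi iy})$, and put $B_j(f)=-\int_0^1B_jf'$. Integration and summation by parts show that, with high probability, all smooth $f_1,\dots,f_n$ with mean zero satisfy
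\begin{equation}\label{kmt}
\Big|\sum_j\{f_j(U_j)-B_j(f_j)\}\Big|\lesssim L^2\Big(\|f_n'\|_1+\sum_{j<n}\|f'_{j+1}-f'_j\|_1\Big).
\end{equation}

The variables $g_{jk}=B_j(u\mapsto u^k)$, $k\ge1$, are independent standard complex normal. Write $g=(g_{j1})_{j\le n}$. Let $\tau\in\R$ be a measurable function of $g$, to be chosen below, and define
\[
\xi_k=n^{-1/2}\sum_j\tau_j^kg_{jk},\qquad k\ge2 .
\]
Conditionally on $g$, these are independent standard complex normal variables. They are therefore independent of $g$. Moreover, $\G_\delta(t)=n^{-1/2}\sum_jB_j(f_j)$ with $f_j(u)=\psi_{t,\delta}(\tau_ju)$.

If $\tau=\one$, the bracket in \eqref{kmt} is $O(t)$ for every $\delta$, because $M_\delta^t$ winds monotonically $t$ times around $\Omega$. If $\delta\le1/4$, it is $O(t^2)$ for every $\tau\in\R$, by \eqref{bv} and the bound $\|\psi_{t,\delta}''\|_\infty\lesssim t^2$. Take $p=1$ in the first case and $p=2$ in the second. Combining \eqref{exact}, \eqref{score}, Lemma \ref{lem:mle}, \eqref{fine} and \eqref{kmt}, we get with high probability
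\begin{equation}\label{basic}
|G_n(t)-\G_\delta(t)|\lesssim t^p\big(L^2/\sqrt n+\sqrt L\,\|\wh\rho-\tau\|_n\big),\qquad t\le n .
\end{equation}
Also $|G_n(t)|+|\G_\delta(t)|\lesssim\sqrt{\log(nt)}$ for all $t$ with high probability, by \eqref{crude} and $\K_\delta(t,t)\le1$. This suffices for $t>n$, where $t/\sqrt n\gtrsim\sqrt{\log(nt)}$. The same reasoning applies to $Z_t-\xi_t$.

The choice $\tau=\one$ and Lemma \ref{lem:mle} prove (i), which implies (ii) for $\delta>1/4$. For the rest of the proof let $\delta\le1/4$. We need a function $\tau$ of $g$ that is close to $\wh\rho$, although $\wh\rho$ may be far from $\one$.

\smallskip
\emph{Step 2: the choice of $\tau$.} Put $\nu=\sqrt n\delta$, $\mu=1+\nu$ and
\[
X(\rho)=n^{-1/2}\Re\sum_j\rho_jg_{j1},\qquad
H(\rho)=X(\rho)+\frac{\delta}{\sqrt n}\Re\sum_j\rho_j=X(\rho)+\nu-\frac\nu2\|\rho-\one\|_n^2 .
\]
Let $\tau$ be a measurable maximizer of $H$ on $\R$, and let $H^*=H(\tau)$. Rotation invariance gives $H\ge-H^*$ and $H^*\ge|\nu+n^{-1/2}\sum_jg_{j1}|$. The last sum has a bounded density in the plane and Gaussian tails, so
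\begin{equation}\label{invH}
\E(1/H^*)\lesssim1/\mu .
\end{equation}

Take a $1/n$-net of $\R$. Let $Q$ be the maximum of $|X(\rho)-X(\one)|/\|\rho-\one\|_n$ over its points $\rho\ne\one$, plus $\max_j|g_{j1}|$. Then $\E Q^2\lesssim L$, $Q\lesssim\sqrt L$ with high probability, and
\begin{equation}\label{Q}
|X(\rho)-X(\one)|\le Q(\|\rho-\one\|_n+n^{-1/2}),\qquad\rho\in\R .
\end{equation}
For $c\ge1$ let $\tau^c$ maximize $H+(c-1)X$, with $\tau^1=\tau$. Comparison with $\one$ shows that $r=\|\tau^c-\one\|_n$ satisfies $\nu r^2/2\le cQ(r+n^{-1/2})$. Since $r\le2$ and $n^{-1/2}\le2/\mu$, it follows that
\begin{equation}\label{tauc}
\|\tau^c-\one\|_n\lesssim c(Q+1)/\mu .
\end{equation}

\smallskip
\emph{Step 3: $\wh\rho$ nearly maximizes $H$.} At $\widetilde\theta=(\tau,H^*/\sqrt n)$ we have, by \eqref{Q} and \eqref{tauc},
\[
\|h\|\le|H^*-\nu|+\nu\|\tau-\one\|_n\lesssim|X(\one)|+Q+1 .
\]
So, with high probability, both $\widetilde\theta$ and the MLE lie in $\Theta_0=\{\theta:\|h\|\le C_1\sqrt L\}$ for an absolute constant $C_1$. On $\Theta_0$ we have $d\le\delta_1:=\delta+C_1\sqrt{L/n}\le1/3$. Thus $\Theta_0\subset\Theta$, $|b_j|\le2/3$, $|h_j|\le2\delta_1$ and $|b_j-h_j|\lesssim\delta_1|h_j|$.

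Expanding $\log P(u,b)=\log(1-|b|^2)-2\Re\log(1-\overline bu)$ gives
\[
\log P(u,b_j)=2\Re(\overline{h_j}u)-|h_j|^2+r_j(u)+O(\delta_1|h_j|^2).
\]
Here $r_j(u)=-2\Re\{\log(1-\overline{b_j}u)+\overline{h_j}u\}$ has mean zero and $\|r_j\|_\infty\lesssim\delta_1|h_j|$. By Lemma \ref{lem:net}, $\sum_jr_j(U_j)=O(\delta_1L)$ on $\Theta_0$. By \eqref{kmt} and \eqref{bv}, $\sum_j\overline{h_j}(U_j-g_{j1})=O(\delta_1L^2)$. Hence, with high probability and uniformly on $\Theta_0$,
\[
\Lambda(\rho,d)=2\sqrt n\,dH(\rho)-nd^2-2\delta\Re\sum_jg_{j1}-n\delta^2+O(\delta_1L^2).
\]
The likelihood at the MLE is at least that at $\widetilde\theta$. Therefore, with $\kappa=C\delta_1L^2$,
\[
\max\{H(\wh\rho),0\}^2\ge2\sqrt n\,\wh\delta H(\wh\rho)-n\wh\delta^{\,2}\ge H^{*2}-\kappa .
\]
This implies $H(\wh\rho)\ge H^*-2\kappa/H^*$; when $H^{*2}\le\kappa$, use $H\ge-H^*$ instead. Consequently
\[
\|\wh\rho-\tau\|_n\le D:=\max\{\|\rho-\tau\|_n:\ \rho\in\R,\ H(\rho)\ge H^*-2\kappa/H^*\},
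\]
and $D$ depends on $g$ alone.

\smallskip
\emph{Step 4: the size of $D$.} We perturb $X$ by an independent copy $X'$. This device is known; see \cite{Ota} for sharp results on near-maximizers of Gaussian processes. We give the argument because our tolerance is random and the dependence on $\mu$ matters. If $\rho$ attains the maximum defining $D$, then for $\sigma>0$
\[
\max_\R(H+\sigma X')\ge H^*-2\kappa/H^*+\sigma\max\{X'(\rho),X'(\tau)\}.
\]
Given $g$, the last maximum has mean $D/(2\sqrt\pi)$. The process $X+\sigma X'$ has the law of $cX$ with $c=\sqrt{1+\sigma^2}$. Using $\E X(\one)=0$, \eqref{Q} and \eqref{tauc}, we find
\[
\E\max_\R(H+\sigma X')-\E H^*\le(c-1)\E\{X(\tau^c)-X(\one)\}\lesssim c(c-1)L/\mu\le\sigma^2L/\mu .
\]
Together with \eqref{invH}, this gives $\sigma\E D\lesssim(\kappa+\sigma^2L)/\mu$. Choose $\sigma^2=\kappa/L$ and note that $\delta_1\lesssim\mu\sqrt{L/n}$. Then
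\[
\E D\lesssim\sqrt{\kappa L}/\mu\lesssim L^{7/4}(\sqrt n+n\delta)^{-1/2}.
\]
By \eqref{basic}, (ii) holds with $S=L^2/\sqrt n+\sqrt L\,D$.
\end{proof}

\subsection{Parts (a), (e) and the upper bound in (c)}\label{sub:upper}

Let $\overline\lambda=\sum_k\lambda_k$. In law, $\|\G_\delta\|_\omega^2=\lambda_1E_1+R$ with $R\ge0$ independent of $E_1$. The density of $\|\G_\delta\|_\omega$ at $y$ is thus
\begin{equation}\label{dens}
\frac{2y}{\lambda_1}\E\big[e^{-(y^2-R)/\lambda_1};R\le y^2\big]\le\frac{4\overline\lambda^{1/2}}{\lambda_1},
\end{equation}
where we used $y\le\sqrt R+\sqrt{y^2-R}$. Define
\[
e_p(r)^2=\sum_{t\ge1}\omega(t)\min\{t^{2p}r^2,\log(nt)\}.
\]
By Proposition \ref{prop}, $|\sqrt{T_n}-\|\G_\delta\|_\omega|\lesssim e_p(S)$ with high probability. The variable $S$ is independent of $\G_\delta$, and $e_p(S)\le(1+S/r)e_p(r)$. Conditioning on $S$ and applying \eqref{dens}, we obtain
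\begin{equation}\label{master}
\Delta_n(\delta)\lesssim\frac{\overline\lambda^{1/2}}{\lambda_1}\,e_p(r)+n^{-2}
\quad\text{for}\quad
(p,r)=\Big(1,\frac{L^2}{\delta\sqrt n}\Big)\ \text{ and }\ \Big(2,\frac{L^{9/4}}{(\sqrt n+n\delta)^{1/2}}\Big).
\end{equation}

By \eqref{kernel}, $\overline\lambda\le\sum_t\omega(t)\min\{1,2t(1-\delta)\}$. For $t\ge2$, the polynomial $\K_\delta(t,t)/(1-\delta^2)$ in $\delta$ is positive on $[0,1)$, because $M_\delta^t$ is not affine. It equals $t$ at $\delta=1$. So Assumption 1 gives $\lambda_1\ge\max_t\omega(t)\K_\delta(t,t)\gtrsim1-\delta$.

If $\sum_tt^{2p}\omega(t)<\infty$, then \eqref{master} becomes
\begin{equation}\label{rate}
\Delta_n(\delta)\lesssim r/\sqrt{1-\delta}.
\end{equation}
This proves the upper bound in (c). It also proves (e), whose bound is trivial for $\delta>1-1/n$ and for bounded $n$.

For (a), use $p=2$ and split the sum at $t=n^{1/10}$:
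\[
e_2(r)^2\le L^{9/2}n^{-1/10}\sum_t\omega(t)+11\sum_{t>n^{1/10}}\omega(t)\log t\longrightarrow0 .
\]

\subsection{Part (b)}

Here constants may depend on the fixed parameters and on the limiting design. Proposition \ref{prop}(i) gives $\max_{t\le n^{1/10}}|G_n(t)-\G_\delta(t)|\to0$ in probability.

If $\sum_t\omega(t)=\infty$, then $\sum_t\omega(t)\K_\delta(t,t)=\infty$. Since
\[
\E\exp\Big(-\sum_{t\le N}\omega(t)|\G_\delta(t)|^2\Big)\le\Big(1+\sum_{t\le N}\omega(t)\K_\delta(t,t)\Big)^{-1},
\]
it follows that $T_n\to\infty$ in probability. If $\omega$ is summable, it suffices to find events $A_n$ with $\PP(A_n)\to1$ and
\begin{equation}\label{tail}
\sup_{t>n^{1/10}}\E\big[|G_n(t)|^2;A_n\big]=O(1).
\end{equation}

Use the local coordinates $v=(\arg\beta_0,\Re\beta_1,\Im\beta_1,\delta)$, and let $\ell$ be the log-likelihood. There are three disjoint closed arcs, each containing a positive fraction of the design. By Lemma \ref{lem:mle}, each contains a design point with $\wh m_j-m_j=o_p(1)$. A M\"obius map is determined continuously by three separated points and their separated images. So, with probability tending to one, the MLE has coordinates $\wh v$, and $\wh v\to v$ in probability.

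A derivative of the regression angle in a nonzero direction of $(\beta_0,\beta_1)$ is a nonzero trigonometric polynomial in $\arg x$ of degree at most one, divided by $|x+\beta_1|^2$. It has at most two zeros, so the limiting Fisher information is positive definite. The third derivatives of the summands of $\ell$ are bounded near $v$. Hence there is a closed ball $\mathcal N$ around $v$ such that, with probability tending to one, $\wh v$ is interior to $\mathcal N$ and $-\nabla^2\ell\ge cnI$ on $\mathcal N$. Call this event $A_n$.

Divide $\Omega$ into $t$ equal arcs, and let $\mathcal F_t$ record which arc contains each $\eps_j$. Let $v_t$ be an $\mathcal F_t$-measurable maximizer of $\ell_t=\E(\ell\mid\mathcal F_t)$ on $\mathcal N$. On $A_n$, strong concavity of $\ell$ and the inequality $\nabla\ell_t(v_t)\cdot(\wh v-v_t)\le0$ give
\[
cn|\wh v-v_t|\le|\nabla\ell(v_t)-\nabla\ell_t(v_t)| .
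\]
Given $\mathcal F_t$, the vector on the right is a sum of $n$ independent centred terms of size $O(1/t)$. So $\E[|\wh v-v_t|^2;A_n]=O(n^{-1}t^{-2})$. Let $\rho\in\R$ correspond to $v_t$. Replacing $\wh\rho$ by $\rho$ in $n^{-1/2}\sum_j\wh\rho_j^{\,t}\eps_j^t$ therefore causes an error with bounded second moment on $A_n$.

Put $\eta_j=\E(\eps_j^t\mid\mathcal F_t)$. Conditioning on $\mathcal F_t$ shows that $n^{-1/2}\sum_j\rho_j^t(\eps_j^t-\eta_j)$ has second moment at most one. The function $z^t$ integrates to zero over each arc, so $|\eta_j|=O(1/t)$. Also $\E\eta_j=\delta^t$. By Lemma \ref{lem:net}, with high probability,
\[
\sup_{\rho\in\R}\Big|n^{-1/2}\sum_j\rho_j^t\eta_j\Big|=O\big(\sqrt{\log(nt)}/t+\sqrt n\,\delta^t+1/n\big)=O(1)\quad\text{for all }t>n^{1/10}.
\]
Intersect $A_n$ with this event. Since $\sqrt n\,\wh\delta^{\,t}=O(1)$ on $A_n$ for these $t$, \eqref{tail} follows.

\subsection{The lower bound in (c)}

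Take $x_1=x_2\ne x_3=\dots=x_n$. Then $\M$ consists of all vectors that are constant on each of the two groups. Given an MLE, replace $\wh m_1=\wh m_2$ by $Y_1Y_2/\wh m_1$. This conjugates and exchanges the first two residuals, so it produces another MLE. Call its statistic $T_n'$. With $w_n(t)=\Im(\wh\eps_1^{\,t}+\wh\eps_2^{\,t})$,
\[
\sqrt n(T_n-T_n')=4\sum_t\omega(t)w_n(t)\Im G_n(t)+O(n^{-1/2}).
\]

Let $2a\in[0,\pi]$ be the angular distance between $\eps_1$ and $\eps_2$, and write the two residual angles as $\phi\pm a$. For $d=\wh\delta$, the angle $\phi$ minimizes
\[
\prod_\pm\{1+d^2-2d\cos(\phi\pm a)\}=(1+d^2)^2-4d(1+d^2)\cos a\cos\phi+4d^2(\cos^2\phi-\sin^2a).
\]
Thus $\cos\phi=\min\{1,(1+d^2)\cos a/(2d)\}$. Let $\phi_0\in[0,\pi/2]$ solve this equation for $d=\delta$. Up to a common sign, $w_n$ converges in probability in $l^2_\omega$ to $w(t)=2\sin(t\phi_0)\cos(ta)$.

By Lemmas \ref{lem:mle} and \ref{lem:lin}, $G_n=n^{-1/2}\sum_{j\ge3}\psi_{\cdot,\delta}(U_j)+o_p(1)$ in $l^2_\omega$. The central limit theorem in that space gives
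\[
\big(T_n,\sqrt n|T_n-T_n'|\big)\stackrel{\mathcal L}{\longrightarrow}\Big(\|\G_\delta\|_\omega^2,\ 4\Big|\sum_t\omega(t)w(t)\Im\G_\delta(t)\Big|\Big),
\]
where $\G_\delta$ is independent of $a$.

Given $a$, the last sum is normal. Its variance is zero only if $\sum_t\omega(t)w(t)z^t$ is an affine function of $M_{-\delta}(z)$, that is, only if $\omega(t)w(t)=c'\delta^t$ for some $c'$ and all $t\ge1$. For $a$ slightly below $\pi/2$ we have $w(1)>0>w(2)$, which forces $c'=0$. In this range each $w(t)$ vanishes for only finitely many $a$, so the variance is almost surely positive there. The second limit is therefore nonzero with positive probability.

Both $T^+=\max(T_n,T_n')$ and $T^-=\min(T_n,T_n')$ arise from versions of the MLE. By the above, there are $y_0,c>0$ such that for large $n$
\[
\int_0^{y_0}\{\PP(T^-\le y)-\PP(T^+\le y)\}\,dy=\E\{\min(T^+,y_0)-\min(T^-,y_0)\}\ge c/\sqrt n .
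\]
The integral is at most $2y_0\Delta_n(\delta)$, which proves the claim.

\subsection{Part (d)}

Write $\delta=\delta_n$ and $\gamma=1-\delta$; we may argue along subsequences. Part (a) handles $\delta\le1/2$. Bound \eqref{rate} with $p=1$ handles $\delta>1/2$ with $\gamma>n^{-2/3}$. So assume $\gamma\le n^{-2/3}$.

Put $\zeta_j=(\eps_j^t-\delta^t)_{t\ge1}$ and $N_n=(n\gamma)^{-1/2}\sum_j\zeta_j$. Then $\|\zeta_j\|_\omega\lesssim|\eps_j-\delta|\le2$. By \eqref{elem}, with $h$ evaluated at the MLE,
\begin{equation}\label{l1}
\|\gamma^{-1/2}G_n-N_n\|_\omega\lesssim(n\gamma)^{-1/2}\sum_j|h_j| .
\end{equation}
The covariance kernel of $N_n$ is $(\delta^{|s-t|}-\delta^{s+t})/\gamma$, and $\E N_n(s)N_n(t)=0$. Both this kernel and $\K_\delta/\gamma$ tend to $2\min(s,t)$, and their diagonals are at most $2t$. Hence $\gamma^{-1/2}\G_\delta$ converges in law in $l^2_\omega$ to the complex Gaussian sequence $\G_*$ with kernel $2\min(s,t)$. The norm of $\G_*$ has a continuous distribution.

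\smallskip
\emph{Sufficiency.} Let $n\gamma\to\infty$. The summands of $N_n$ are uniformly $O((n\gamma)^{-1/2})$. Lindeberg's theorem and the bound on the diagonal give $N_n\to\G_*$ in law.

By Lemma \ref{lem:mle} and \eqref{alg}, $\sum_j\log(1+|h_j|^2/\gamma^2)\lesssim L$ with high probability. Since $\log(1/\gamma)\ge2L/3$, only $O(1)$ indices have $|h_j|>\sqrt\gamma$. Only $O(L)$ indices have $|h_j|>\gamma$, and the others satisfy $\sum|h_j|^2\lesssim\gamma^2L$. Therefore
\[
\sum_j|h_j|\lesssim1+L\sqrt\gamma+\gamma\sqrt{nL}\lesssim1 .
\]
Now \eqref{l1} gives $\Delta_n(\delta)\to0$.

\smallskip
\emph{Necessity.} Let $n\gamma\to c\in[0,\infty)$, and take all $x_j$ equal. Then the $b_j$ have a common value $b$, which ranges over the open disc, and $\Lambda=\sum_j\log P(U_j,b)$ does not involve $\delta$. Lemma \ref{lem:mle}, applied with $\delta=0$, shows that its maximizers satisfy $|b|\lesssim\sqrt{L/n}$ with high probability. So $|h_j|=|M_\delta(b)-\delta|\lesssim\gamma\sqrt{L/n}$, and the right side of \eqref{l1} tends to zero in probability. It remains to show that $\|N_n\|_\omega$ does not converge in law to $\|\G_*\|_\omega$.

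Suppose that $c=0$. The form of the density gives $\E|\eps_1-\delta|^{3/2}\lesssim\gamma$. By symmetrization,
\[
\E\|N_n\|_\omega^{3/2}\lesssim n(n\gamma)^{-3/4}\,\E\|\zeta_1\|_\omega^{3/2}\lesssim(n\gamma)^{1/4}\to0 .
\]

Suppose that $c>0$. We have $\E\|\zeta_1\|_\omega^6\lesssim\E|\eps_1-\delta|^2\lesssim\gamma$, so $\E\|N_n\|_\omega^6$ is bounded by Rosenthal's inequality. Convergence in law would then imply convergence of the fourth moments. However, expanding the fourth power gives
\[
\E\|N_n\|_\omega^4=\E\|\G_*\|_\omega^4+\frac{\E\|\zeta_1\|_\omega^4}{n\gamma^2}+o(1).
\]
Since $P(\cdot,\delta)\ge\gamma/2$, we have $\E\|\zeta_1\|^4_\omega\gtrsim\gamma$, and the middle term stays away from zero. This completes the proof of Theorem \ref{main}. \qed

\section{Proofs of Theorems \ref{boot} and \ref{KW}}\label{app:rest}

\begin{proof}[Proof of Theorem \ref{boot}]
We may assume that $n$ is large and $\delta\le1-1/n$. By Lemma \ref{lem:mle}, with high probability $\wh\delta$ is among the values $d$ with $|d-\delta|\lesssim(1-\delta)\sqrt{L/n}$. Fix such a $d$.

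As in the proof of Lemma \ref{lem:lin}, $\|M_d^t-M_\delta^t\|_\infty\lesssim\min\{1,t\sqrt{L/n}\}$. This bounds the standard deviation of $\G_d(t)-\G_\delta(t)$ when both are built from the same $\xi_k$. Hence $\|\G_d-\G_\delta\|_\omega\lesssim e_2(L/\sqrt n)$ with high probability. By \eqref{dens}, $\|F_d-F_\delta\|_\infty$ obeys the bound \eqref{master} with $p=2$.

The bootstrap distribution function is within $\Delta_n(\wh\delta)$ of $F_{\wh\delta}$, since $\Delta_n$ is a supremum over all $m\in\M$. In the setting of (a), $\Delta_n(d)\to0$ uniformly in the above $d$. In the setting of (e), we apply \eqref{rate} at $d$, using $1-d\asymp1-\delta$ and $\sqrt n+n\delta\lesssim\sqrt L(\sqrt n+nd)$. This raises the power of $L$ only from $9/4$ to $5/2$.

Thus $\|\wh F-F_\delta\|_\infty\le\eta$ with high probability, for a nonrandom $\eta$ of the required order. The test rejects exactly when $\wh F(T_n)\ge1-\alpha$, and $F_\delta$ is continuous. So its level differs from $\alpha$ by at most $\eta+\Delta_n(\delta)+Cn^{-2}$.
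\end{proof}

\begin{proof}[Proof of Theorem \ref{KW}]
For $k\ge1$, the $k$th Fourier coefficient of $\alpha_n$ is $\overline{Z_k}/(2\pi ik)$. By Parseval's identity and \eqref{score}, $W_n=\sum_{k\ge2}|Z_k|^2/(2\pi^2k^2)$ with high probability. Proposition \ref{prop}(ii) and the splitting used for part (a) give its limit.

Watson's classical limit \cite{Wat} has tail $\Psi(y)=2\sum_{k\ge1}(-1)^{k-1}e^{-2\pi^2k^2y}$. It is the sum of $W$ and an independent exponential variable with mean $1/(2\pi^2)$. So the tail of $W$ is $\Psi+\Psi'/(2\pi^2)$, which is the stated series.

For Kuiper's statistic, let $I$ be an arc of normalized length $|I|$. By \eqref{alg}, $|\PP(V_j\in I)-|I||\lesssim|I||b_j|+|b_j|^2$. Apply Bernstein's inequality on a net of polynomial size of $\{\theta\in\Theta:\|b\|^2\le C_0L\}$, to all arcs with endpoints on a grid of mesh $1/n$. Enlarging or shrinking an arc by two grid steps accounts for general $\theta$ and $I$. Thus, with high probability, the periodic extension of $\alpha_n$ satisfies
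\[
|\alpha_n(y)-\alpha_n(y')|\lesssim\sqrt{L|y-y'|}+L/\sqrt n\qquad\text{for all }y,y' .
\]
So $\alpha_n$ differs uniformly from its Fej\'er mean of order $N=\lfloor n^{1/10}\rfloor$ by $O(\sqrt{L/N})$. Replacing $Z_k$ by $\xi_k$ for $2\le k\le N$ changes that mean by $O(N^2S)=o_p(1)$. Up to an additive constant, the result has the law of the Fej\'er mean of $B^\circ$. The process $B^\circ$ is a Brownian bridge with its harmonics of orders zero and one removed. It is continuous and periodic, so its Fej\'er means converge uniformly, and the limit of $\sqrt nK_n$ follows.
\end{proof}

\end{document}
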